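\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\wh}{\widehat}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{Optimal Pilot Complexity of Channel Estimation\\ for Multi-Hop and Coupled IRS-assisted Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a system assisted by intelligent reflecting surfaces (IRSs), a channel estimate is used to choose a configuration that was generally not seen in training. The existing minimax analysis measures the error on the training configurations, where it is governed by the number of unknowns. This paper determines how many pilots are needed for error $\epsilon$ under \emph{every} configuration. For a cascade of $D$ surfaces with $N$ elements each and noise variance $\gamma^2$, the answer is $\Theta(N^{D+1}\gamma^2/\epsilon^2)$ if the training is fixed in advance. Feedback does not change this order for $D\le2$. For $D\ge3$ it lowers the cost to $N^{D}\gamma^2/\epsilon^2$ up to logarithmic factors, and this many pilots are necessary even to find one near-optimal configuration. The feedback scheme is explicit and needs no assumption on the rank, conditioning or spectral gaps of the channel matrices. We then consider an arbitrary passive network with unknown coupling and reflection amplitude at most $\rho<1$. With $T$ preassigned pilots and $N^k\ll T\ll N^{k+1}$, the minimax error converges to exactly $\rho^k$. Even with feedback, no budget polynomial in $N$ and $1/\epsilon$ suffices, although the model has only $O(N^2)$ unknowns.
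\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ireless} links at high carrier frequencies are easily blocked. An intelligent reflecting surface (IRS) can route a signal around an obstacle by tuning the phases of many passive elements, and several surfaces in succession can reach locations that one surface cannot. Each hop adds path loss, which is offset by a beamforming gain that multiplies across the surfaces \cite{mei}. This gain appears only when all surfaces are configured coherently. Since the surfaces make no measurements, their configuration has to be inferred from end-to-end pilots.

Many estimators exploit the algebraic structure of this problem. Examples include tensor methods for one surface \cite{araujo}, scaling relations for two surfaces \cite{zheng}, and methods for stacked surfaces with known inter-layer channels \cite{tensim}. When waves bounce repeatedly between elements, the cascade is replaced by a multiport model \cite{nerini}, whose parameters have been fitted in experiments \cite{sol}.

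On the theoretical side, Qin and Zhu \cite{qin} represented a cascade of $D$ surfaces as a tensor train. They showed that the squared error of constrained least squares is bounded in terms of the number of unknown channel entries, which is linear in $D$. They left networks with unknown scattering as an open direction. Their loss is the error of the channel at the configurations used in training. The channel at the operating configuration can behave very differently. For instance, a line-of-sight cascade with $N$ elements per surface delivers only a fraction $N^{-D}$ of its peak power under random phases. Estimating it by zero then gives a very small training error and no information on how to use the link.

Learning theory addresses related problems. Cascades with unitary links are the amplitudes of certain quantum query algorithms, and they are easy to learn in mean square \cite{aruna}. For uniform estimation of general bounded low-degree polynomials, nonadaptive sampling is already optimal \cite{doorn}. On the other hand, adaptivity helps in \emph{maximizing} a low-rank orthogonally decomposable tensor or a ridge function \cite{huang,raja}. An IRS cascade lies between these cases. It has few parameters, but its links may have full rank and arbitrary spectra. This leads to the following question:

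\begin{tcolorbox}[colback=white,left=1mm,top=1mm,bottom=1mm,right=1mm,boxrule=.3pt]
{\bf Question}: How many pilots are needed to predict an IRS-assisted channel under every configuration, and how much of this cost can feedback remove?
\end{tcolorbox}

\subsection{Our contribution}
We answer the question for cascades of any fixed length, up to constants without feedback and up to logarithms with feedback. The main result is that, for $D\ge3$, feedback saves a factor of order $N$ over the whole class of passive cascades (Theorems~\ref{thm:ol}--\ref{thm:lower}). The entire channel can then be learned at essentially the cost of finding one good beam. The proof rests on a noisy power iteration that respects the amplitude limit of each element. Its analysis uses a matrix inequality that survives the deletion of rows and the rescaling of columns, so no spectral gap is needed. For unknown passive networks, we find the limiting open-loop minimax error, including its constant, at every noninteger pilot exponent larger than one (Theorem~\ref{thm:stair}).

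\subsection{Notations}
We write $[N]=\{1,\dots,N\}$ and $\DD=\{z\in\C:|z|\le1\}$. The restriction of a vector $v$ to the index set $\cK$ is $v_{\cK}$. For matrices, $\|\cdot\|$ is the spectral norm and $\preceq$ is the semidefinite order. For a function of the configuration, $\|f\|_\infty$ is the supremum of $|f|$ over all configurations with entries in $\DD$, and unmarked suprema are over the same set. Constants, including those in $O$, $\Omega$ and $\Theta$, may depend on $D$ or $k$. The notation $\tO$ also hides a fixed power of $\log(N/\epsilon)$.

\section{Multi-Hop IRS-Assisted System}

\subsection{Model formulation}
We use the cascade of \cite[Section III]{qin}, at first with one antenna at each end. Surface $d$ has configuration $s_d\in\DD^N$, and $S_d=\diag(s_d)$. The end-to-end channel is
\begin{equation}\label{eq:cascade}
f(s)=h^\top S_DB_{D-1}S_{D-1}\cdots B_1S_1g,\qquad s=(s_1,\dots,s_D).
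\end{equation}
The links $g,h\in\C^N$ and $B_d\in\C^{N\times N}$ are unknown and passive, meaning that $\|g\|_2,\|h\|_2,\|B_d\|\le1$. Let $\mathbb F_{N,D}$ be the set of these channels. Pilot $t$ gives
\begin{equation}\label{eq:obs}
y(t)=f(s(t))+w(t),\qquad t\in[T],
\end{equation}
with independent noise $w(t)\sim\CN(0,\gamma^2)$. Here $T$ counts all pilot symbols.

A scheme, possibly randomized, chooses the configurations and outputs a function $\wh f$. It is \emph{open-loop} if the configurations are chosen before any observation, and \emph{closed-loop} if $s(t)$ may depend on earlier observations. Let $T_{\rm ol}(\epsilon)$ and $T_{\rm cl}(\epsilon)$ be the least $T$ for which a scheme of the respective type satisfies
\[
\PP\big(\|\wh f-f\|_\infty\le\epsilon\big)\ge 2/3\qquad\text{for every } f\in\mathbb F_{N,D}.
\]
On this event, maximizing $|\wh f|$ over any set of configurations loses at most $2\epsilon$ relative to the best one in that set.

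Throughout this section, $N\ge N_0(D)$ and $0<\epsilon\le\min\{\epsilon_0,\gamma\sqrt N\}$, where $\epsilon_0$ is a small universal constant. The condition $\epsilon\le\gamma\sqrt N$ serves only to absorb the rounding of pilot counts.

\subsection{Optimal error analysis}

\begin{theorem}[Open-loop pilot complexity]\label{thm:ol}
For every $D\ge1$,
\[
T_{\rm ol}(\epsilon)=\Theta\big(N^{D+1}\gamma^2/\epsilon^2\big).
\]
The lower bound holds even if every $B_d$ is known to have rank one.
\end{theorem}

The proof is in Appendix~\ref{app:ol}. The upper bound is attained by discrete Fourier transform (DFT) training and least squares on all $N^D$ coefficients of the multilinear form $f$. Without feedback, the cascade structure therefore does not improve the minimax order. With feedback, it does.

\begin{theorem}[Closed-loop upper bound]\label{thm:upper}
For every $D\ge3$,
\[
T_{\rm cl}(\epsilon)=\tO\big(N^{D}\gamma^2/\epsilon^2\big).
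\]
This is attained by an explicit scheme whose arithmetic cost is polynomial in this pilot budget.
\end{theorem}

The proof is in Appendices~\ref{app:search} and~\ref{app:upper}. To describe the scheme, cut the cascade at the second surface:
\begin{equation}\label{eq:cut}
f(s)=\sum_{i=1}^N s_2(i)\,V_i(s_1,s'),\qquad V_i(x,x')=b_i(x)\,a_i(x'),\qquad s'=(s_3,\dots,s_D).
\end{equation}
Here $b_i(x)=(B_1\diag(x)g)_i$ is the wave arriving at element $i$, and $a_i(x')$ is the gain from that element to the receiver. For any reference configuration $(z,z')$ with $V_i(z,z')\neq0$,
\begin{equation}\label{eq:cross}
V_i(x,x')=\frac{V_i(x,z')\,V_i(z,x')}{V_i(z,z')}.
\end{equation}
Scaling identities of this kind are already used in IRS channel estimation \cite{zheng}. The difficulty is noise, which \eqref{eq:cross} amplifies when the reference illuminates element $i$ poorly. We show that feedback finds $\tO(1)$ references such that the formula is stable for some of the elements, while the total contribution of all the others is negligible.

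\begin{theorem}[Closed-loop minimax lower bound]\label{thm:lower}
We have
\[
T_{\rm cl}(\epsilon)=\begin{cases}\Omega\big(N^{D+1}\gamma^2/\epsilon^2\big),&D\in\{1,2\},\\[2pt] \Omega\big(N^{D}\gamma^2/\epsilon^2\big),&D\ge3.\end{cases}
\]
Moreover, for every $D$, a scheme needs $\Omega(N^D\gamma^2/\epsilon^2)$ pilots even to output one configuration $\wh s$ with $|f(\wh s)|\ge\|f\|_\infty-\epsilon$ with probability $2/3$ for every $f\in\mathbb F_{N,D}$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $D=1,2,3,4,5,\dots$, the optimal exponent of $N$ is thus $2,3,4,5,6,\dots$ without feedback and $2,3,3,4,5,\dots$ with it. The channels that give the bound $N^D$ have peak gain $3\epsilon$. For them, the number of pilots times the signal-to-noise ratio \emph{after} optimal beamforming must be $\Omega(N^D)$.

The three theorems carry over to the following cases.

$(i)$ \emph{Phase-only surfaces.} Every vector in $\DD^N$ is the average of two vectors with unimodular entries. By multilinearity, $2^D$ phase-only pilots simulate one pilot of \eqref{eq:obs}.

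$(ii)$ \emph{Multiple antennas and users.} If their numbers are fixed, the upper bounds apply to each entry of the channel matrix. The lower bounds follow by making only one entry nonzero.

$(iii)$ \emph{Direct and skipping links.} Suppose the signal may visit any subset of the surfaces in increasing order, as in \cite[Section II]{mei}. The cascade through a subset $\mathcal A$ equals $2^{-D}\sum_{e\in\{\pm1\}^D}\big(\prod_{d\in\mathcal A}e_d\big)f(e_1s_1,\dots,e_Ds_D)$. Each of the $2^D$ terms can therefore be estimated separately.

$(iv)$ \emph{One IRS between two analog arrays.} An $N$-antenna array with one radio-frequency chain acts as a surface. This is the case $D=3$ with $g=h=\mathbf 1/\sqrt N$, a form in which the hard channels of Appendix~\ref{app:ol} can also be written. Feedback lowers the exponent from $4$ to $3$.

\subsection{Comparison with prior work}

\begin{table}[!ht]
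\renewcommand{\arraystretch}{1.4}
\centering
\caption{Pilots needed for error $\epsilon$, in units of $\gamma^2/\epsilon^2$, for $D\ge3$.}\label{tab}
\begin{tabular}{|c||c|c|c|}\hline
 & Loss & Training & Pilots\\\hline\hline
\cite[Theorem 5]{qin} & root mean square over training configurations & open-loop & $O(N^2D\log D)$\\\hline
Theorem~\ref{thm:ol} & maximum over all configurations & open-loop & $\Theta(N^{D+1})$\\\hline
Theorems~\ref{thm:upper} and \ref{thm:lower} & maximum over all configurations & closed-loop & $\Omega(N^D)$ and $\tO(N^D)$\\\hline
\end{tabular}
\end{table}

Table~\ref{tab} compares our bounds with \cite{qin}. They are consistent because the losses differ. An extra hop adds to the cost of fitting the training configurations, but it multiplies the cost of predicting all configurations by $N$.

Several ingredients have precedents. The upper bound in Theorem~\ref{thm:ol} is the classical estimate for a random multilinear form \cite{kahane}; see \cite{doorn} for uniform learning of polynomials on the Boolean cube. The $N^D$ lower bound is an analogue of the rank-one bandit lower bounds in \cite{huang,raja}. Huang et al.\ \cite{huang} also showed that the noisy power method \cite{hardt} can save a factor of the dimension, and power iterations have been used for beam alignment \cite{ogbe}. The upper bounds of \cite{huang} concern maximization over Euclidean balls, assume an orthogonal decomposition, and deteriorate polynomially with the tensor rank. Theorem~\ref{thm:upper} gives a uniform estimate, under elementwise amplitude limits, for arbitrary links. The diagonal weights in our iteration form a Pietsch factorization, which \cite{tropp} computes for a known matrix.

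\section{Generalization to IRS-Assisted Systems with Unknown Coupling}

\subsection{Model formulation}
We now allow $N$ tunable elements, on one or several surfaces, in an arbitrary linear passive environment. Its scattering matrix $\Sigma\in\C^{(N+2)\times(N+2)}$ is indexed by a matched transmit port, a matched receive port and the elements. Passivity means $\|\Sigma\|\le1$, and reciprocity means $\Sigma=\Sigma^\top$. Let $a$, $g$, $h^\top$ and $B$ be the blocks of $\Sigma$ from transmitter to receiver, transmitter to elements, elements to receiver, and elements to elements.

Element $i$ has reflection coefficient $\rho\, s(i)$, where $s\in\DD^N$ and $\rho\in(0,1)$ is known. The multiport model \cite{nerini,sol} gives
\begin{equation}\label{eq:multiport}
f(s)=a+\rho\, h^\top S\,(I-\rho BS)^{-1}g,\qquad S=\diag(s).
\end{equation}
It includes mutual coupling and two-way propagation between surfaces. Observations follow \eqref{eq:obs}. Let $\mathcal R_{\rm ol}(T)$ and $\mathcal R_{\rm cl}(T)$ denote $\inf\sup_{\|\Sigma\|\le1}\E\|\wh f-f\|_\infty$, with the infimum over open-loop and closed-loop schemes, respectively.

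\subsection{Optimal error analysis}

\begin{theorem}[Minimax error under unknown coupling]\label{thm:stair}
Fix $\rho\in(0,1)$, $\gamma>0$ and an integer $k\ge1$. Let $N\to\infty$ with $T/N^k\to\infty$ and $T/N^{k+1}\to0$. Then
\[
\lim\mathcal R_{\rm ol}(T)=\rho^{k},\qquad \liminf\mathcal R_{\rm cl}(T)\ge\rho^{k+1}.
\]
Both statements remain true if $\Sigma$ is known to be reciprocal.
\end{theorem}

The proof is in Appendix~\ref{app:stair}.

\subsection{Discussion}
With $T\asymp N^\alpha$ pilots and noninteger $\alpha>1$, the open-loop error tends to $\rho^{\lfloor\alpha\rfloor}$. Each further factor $N$ in the budget resolves one more order of reflection, and the limit is flat in between. In particular, exceeding the $O(N^2)$ unknowns by any fixed power of $N$ does not make the error vanish, with or without feedback.

The optimal open-loop estimator is linear in the observations and does not fit $\Sigma$. It estimates the terms with $j<k$ reflections and shrinks them by the factors $1-\rho^{2(k-j)}$. These factors come from Babenko's optimal approximation of bounded analytic functions \cite{babenko}.

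\section{Conclusion}
This paper determined the pilot cost of predicting an IRS-assisted channel under all configurations. The cost is governed by the number of successive reflections, and for cascades of three or more surfaces feedback reduces it by a factor of order $N$. The following questions remain open.
\begin{itemize}
\item Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by logarithmic factors, which we have not optimized.
\item For general networks, Theorem~\ref{thm:stair} places the closed-loop error asymptotically between $\rho^{k+1}$ and $\rho^k$. We have not determined its limit.
\item Our bounds are for the worst passive channel and for surfaces of equal size. Known inter-surface links, fading priors and very unequal sizes require separate analysis.
\end{itemize}

\appendices

\section{Auxiliary Results}

\begin{lemma}[DFT estimation]\label{lem:ls}
Let $q$ be an $m$-linear form on $(\C^N)^m$ that can be observed on $(\DD^N)^m$ as in \eqref{eq:obs}. For any $\sigma>0$, at most $N^m+\gamma^2/\sigma^2$ preassigned pilots give an estimate $\wh q$ whose coefficient errors are independent $\CN(0,\sigma^2)$. With probability at least $1-e^{-t}$,
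\begin{equation}\label{eq:inj}
\sup_{\|u_1\|_2,\dots,\|u_m\|_2\le1}|(\wh q-q)(u_1,\dots,u_m)|\le C_m\,\sigma\sqrt{N+t}.
\end{equation}
\end{lemma}

\begin{proof}
The $N^m$ tensor products of columns of the DFT matrix are orthogonal and have squared norm $N^m$. Observe each $\lceil\gamma^2/(N^m\sigma^2)\rceil$ times. The least-squares errors are then independent Gaussians of equal variance at most $\sigma^2$. Add artificial noise to make it exactly $\sigma^2$.

The unit sphere of $\C^N$ has a $1/(2m)$-net of size at most $(1+4m)^{2N}$. By multilinearity, the supremum in \eqref{eq:inj} is at most twice the maximum over tuples of net points. Each such value is $\CN(0,\sigma^2)$, so a union bound gives \eqref{eq:inj}.
\end{proof}

The next lemma uses concentration on the cube in place of a packing argument. This preserves the constant needed in Theorem~\ref{thm:stair}.

\begin{lemma}[Hidden beams]\label{lem:conv}
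Let $\omega=(\omega_1,\dots,\omega_k)$ be uniform on $(\{\pm1\}^n)^k$ and let $\beta>0$. Suppose channels $f_\omega$ and configurations $s_\omega$ satisfy
\begin{equation}\label{eq:hyp}
f_\omega(s_{\omega'})=\beta\prod_{d=1}^k\frac{\omega_d^\top\omega_d'}{n}\quad\text{for all }\omega,\omega',\qquad \E_\omega|f_\omega(s)|^2\le\mu\quad\text{for all }s.
\end{equation}
Let $0<\delta<1/2$ and assume $\eta:=4e^{-\delta^2n/k}<1$. For a scheme with $T$ pilots, let $\pi$ be the probability that $\|\wh f-f_\omega\|_\infty<(1-2\delta)\beta$. Then
\begin{equation}\label{eq:conv}
\pi\le\frac{T\mu/\gamma^2+\log2}{\log(1/\eta)}\quad\text{(open-loop)},\qquad
\pi\le\eta+\sqrt{\frac{T\mu}{2\gamma^2}}\quad\text{(closed-loop)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\PP$ be the joint law of $\omega$ and the transcript, which includes the scheme's own randomness. Let $\PP_0$ be this law when the observations are replaced by pure noise. Under $\PP_0$ the transcript is independent of $\omega$.

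Fix $\wh f$. One of the sets $\{\omega':\operatorname{Re}\wh f(s_{\omega'})\ge0\}$ and $\{\omega':\operatorname{Re}\wh f(s_{\omega'})\le0\}$ contains at least half of the cube. Call it $\mathcal A$. McDiarmid's inequality, applied to both tails of the Hamming distance from $\mathcal A$, shows that a uniform point is farther than $r$ from $\mathcal A$ with probability at most $2e^{-r^2/(kn)}$. So with probability at least $1-\eta$, both $\omega$ and $(-\omega_1,\omega_2,\dots,\omega_k)$ are within distance $\delta n$ of $\mathcal A$.

In that case \eqref{eq:hyp} shows that $f_\omega$ takes a value at least $(1-2\delta)\beta$ and a value at most $-(1-2\delta)\beta$ on $\{s_{\omega'}:\omega'\in\mathcal A\}$. Since $\operatorname{Re}\wh f$ has one sign there, the error is at least $(1-2\delta)\beta$. The event defining $\pi$ therefore has $\PP_0$-probability at most $\eta$.

By the chain rule and independence under $\PP_0$,
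\begin{equation}\label{eq:kl}
\KL(\PP_0\|\PP)=\gamma^{-2}\sum_{t=1}^T\E_0|f_\omega(s(t))|^2\le T\mu/\gamma^2 .
\end{equation}
Pinsker's inequality gives the closed-loop bound. For an open-loop scheme, the configurations are independent of $\omega$ under $\PP$ as well, so $\KL(\PP\|\PP_0)\le T\mu/\gamma^2$. Data processing gives $\KL(\PP\|\PP_0)\ge\pi\log(1/\eta)-\log2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ol}}\label{app:ol}

\begin{proof}
Vectors in $\DD^N$ have Euclidean norm at most $\sqrt N$. Lemma~\ref{lem:ls} with $m=D$ and $t=N$ thus gives $\|\wh f-f\|_\infty=O(\sigma N^{(D+1)/2})$. Taking $\sigma=c\,\epsilon N^{-(D+1)/2}$ proves the upper bound.

For the lower bound, let $\beta=3\epsilon$, and take $g=\beta\omega_1/\sqrt N$, $B_d=\omega_{d+1}\mathbf 1^\top/N$ and $h=\mathbf 1/\sqrt N$. These links are passive, and
\begin{equation}\label{eq:hard}
f_\omega(s)=\beta\prod_{d=1}^D\frac{\omega_d^\top s_d}{N}.
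\end{equation}
Condition \eqref{eq:hyp} holds with $k=D$, $n=N$, $s_\omega=\omega$ and $\mu=9\epsilon^2N^{-D}$. Take $\delta=1/4$, so that $(1-2\delta)\beta>\epsilon$ and $\log(1/\eta)=\Omega(N)$. A successful scheme has $\pi\ge2/3$, and \eqref{eq:conv} forces $T\mu/\gamma^2=\Omega(N)$.
\end{proof}

\section{A Closed-Loop Beam Search Algorithm}\label{app:search}

In this appendix and the next, $\Lambda=\lceil C\log(N/\epsilon)\rceil$ for a sufficiently large constant $C=C(D)$. ``With high probability'' means with failure probability at most $(\epsilon/N)^{10}$. A union bound over $\tO(1)$ such events is therefore harmless.

\begin{lemma}[Beam search]\label{lem:search}
Let $1\le m\le D$ and $\epsilon N^{-D/2}\le\sigma<1$. Let $V:(\C^N)^m\to\C^N$ be multilinear with $\sup\|V\|_1\le1$. Suppose one pilot returns $y^\top V(x_1,\dots,x_m)$ plus $\CN(0,\gamma^2)$ noise, for any chosen $y,x_1,\dots,x_m\in\DD^N$.

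There is a closed-loop procedure with $\tO(N+\gamma^2/\sigma^2)$ pilots that partitions $[N]$ into a residual set $\cU$ and $\tO(1)$ cells. It assigns to each cell $\cK$ a threshold $\tau\ge\sigma$ and a reference $z=(z_1,\dots,z_m)\in(\DD^N)^m$. With high probability, for all cells:
\begin{enumerate}
\item[(a)] $|V_i(z)|\ge\tau$ for every $i\in\cK$;
\item[(b)] $\sup_x\|V_{\cK}(x,z_2,\dots,z_m)\|_2=\tO(\sqrt N\,\tau)$;
\item[(c)] $\sup\|V_{\cK}\|_2=\tO(N^{m/2}\tau)$, and $\sup\|V_{\cU}\|_2=\tO(N^{m/2}\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Steps 1--3 treat $m=1$, where $V(x)=Qx$ for a matrix with $\|Q\|\le1$. Put $\kappa=18\Lambda^3$. For $\tau=2^j\sigma$, $j\ge0$, we construct sets $\cU_\tau\subseteq\cU_{2\tau}$ such that
\begin{equation}\label{eq:nu}
\sup_{x\in\DD^N}\|(Qx)_{\cU_\tau}\|_2\le\kappa\sqrt N\,\tau .
\end{equation}
Each $i\in\cU_{2\tau}\setminus\cU_\tau$ will receive a reference $z$ with $|(Qz)_i|\ge\tau$, from a list of at most $\Lambda^2$ references for that threshold. Grouping indices by threshold and reference, with $\cU=\cU_\sigma$, then proves the case $m=1$.

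For $\tau\ge1$ take $\cU_\tau=[N]$. At most $\Lambda$ thresholds remain, and we treat them in decreasing order. Assume \eqref{eq:nu} holds at $2\tau$.

\emph{Step 1: The iteration.} Let $E_0$ be the coordinate projector onto $\cU_{2\tau}$, and let $W_0=I$. We choose coordinate projectors $E_0\succeq E_1\succeq\cdots$ and diagonal matrices $W_0\preceq W_1\preceq\cdots$. Given these, a \emph{trajectory} is defined by
\begin{equation}\label{eq:iter}
\begin{aligned}
u_t&=\tau^{-1}Qx_{t-1}+\xi_t, &\qquad y_t&=E_tu_t,\\
v_t&=\tau^{-1}Q^{\rm H}y_t+\xi_t', & x_t&=W_t^{-1}v_t,
\end{aligned}
\end{equation}
where $x_0,\xi_t,\xi'_t$ are independent $\CN(0,I)$ vectors. For $t=1,\dots,\Lambda$, the matrices are chosen as follows.
\begin{itemize}
\item Run $\Lambda$ fresh independent trajectories from the start up to $u_t$. Obtain $E_t$ from $E_{t-1}$ by deleting each index $i$ for which one of them has $|u_t(i)|\ge2\sqrt\Lambda$. Give a newly deleted index the reference $x_{t-1}/\sqrt\Lambda$ of such a trajectory.
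\item Run $\Lambda$ further fresh trajectories up to $v_t$. Let $W_t(j,j)$ be the maximum of $W_{t-1}(j,j)$ and the $\Lambda$ observed values of $|v_t(j)|$.
\end{itemize}
Finally, let $\cU_\tau$ be the set of coordinates kept by $E_\Lambda$.

\emph{Step 2: Amplitudes and pilot cost.} Conditionally on the matrices already chosen, a fresh trajectory is a centered circular Gaussian vector. A coordinate exceeds $\sqrt\Lambda$ times its standard deviation with probability at most $e^{-\Lambda}$. The largest modulus among $\Lambda$ independent copies falls below the standard deviation with probability at most $(1-1/e)^\Lambda$. Over all thresholds there are $O(N\Lambda^4)$ such events, so with high probability none occurs. Assume this from now on.

By the selection rules, the coordinates of $x_t$ have standard deviation at most $1$, and those of $y_t$ at most $2\sqrt\Lambda$. All generated vectors thus satisfy
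\begin{equation}\label{eq:amp}
\|x_t\|_\infty,\ \|\xi_t\|_\infty,\ \|\xi'_t\|_\infty\le\sqrt\Lambda,\qquad \|y_t\|_\infty\le2\Lambda .
\end{equation}
In particular, the references lie in $\DD^N$. A newly deleted index has $|(Qx_{t-1})_i|\ge\tau\sqrt\Lambda$, so its reference satisfies $|(Qz)_i|\ge\tau$.

To produce $u_t$, fix the input at $x_{t-1}/(2\Lambda)$, apply Lemma~\ref{lem:ls} to the linear form in $y$ with noise level $\tau/(2\Lambda)$, and multiply by $2\Lambda/\tau$. The vector $v_t$ is produced in the same way, with $y$ fixed at $\overline{y_t}/(2\Lambda)$ and the result conjugated. Each such step costs at most $N+4\Lambda^2\gamma^2/\sigma^2$ pilots, and there are $O(\Lambda^4)$ steps. The procedure stops with arbitrary output if some $x_t$ or $y_t$ violates \eqref{eq:amp}, which does not happen on our event.

Since $y_t$ is supported on $\cU_{2\tau}$, the induction hypothesis gives
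\[
\|Q^{\rm H}y_t\|_1=\sup_{x\in\DD^N}|y_t^{\rm H}Qx|\le 2\Lambda\sqrt N\cdot2\kappa\sqrt N\tau .
\]
Hence $\|v_t\|_1\le5\Lambda\kappa N$. The weights are maxima over $\Lambda^2$ such vectors, so
\begin{equation}\label{eq:trace}
\tr W_\Lambda\le N+5\Lambda^3\kappa N\le\kappa^2N/3 .
\end{equation}

\emph{Step 3: A matrix inequality.} For any matrix $A$, any $R$ with $\|R\|\le1$, and any Hermitian $X$,
\begin{equation}\label{eq:key}
A^{\rm H}A-2I\preceq X\quad\Longrightarrow\quad (RA)(RA)^{\rm H}-2I\preceq\tfrac12(RA)X(RA)^{\rm H}.
\end{equation}
Indeed, $(AA^{\rm H}-2I)^2\succeq0$ is equivalent to $AA^{\rm H}-2I\preceq\frac12A(A^{\rm H}A-2I)A^{\rm H}$. Conjugating by $R$ and using $RR^{\rm H}\preceq I$ proves \eqref{eq:key}.

Now hold all the chosen matrices fixed. Put $A_t=\tau^{-1}E_tQW_t^{-1/2}$. Let $X_t$ and $Y_t$ be the covariances of $W_t^{1/2}x_t$ and $y_t$ along a fresh trajectory. We claim that
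\begin{equation}\label{eq:inv}
A_t^{\rm H}A_t-2I\preceq\theta_tX_t,\qquad\theta_t=4^{-t}\tau^{-2}.
\end{equation}
This holds at $t=0$, since $X_0=I$ and $\|A_0\|\le1/\tau$. Assume it at $t-1$, and put $G=E_tA_{t-1}$. By \eqref{eq:iter},
\[
y_t=G\,W_{t-1}^{1/2}x_{t-1}+E_t\xi_t,\qquad W_t^{1/2}x_t=A_t^{\rm H}y_t+W_t^{-1/2}\xi'_t .
\]
The noise terms are independent of the other summands, so $GX_{t-1}G^{\rm H}\preceq Y_t$ and $A_t^{\rm H}Y_tA_t\preceq X_t$. Applying \eqref{eq:key} with $A=A_{t-1}$ and $R=E_t$ gives
\[
GG^{\rm H}-2I\preceq\tfrac12\theta_{t-1}Y_t .
\]
Apply \eqref{eq:key} again with $A=G^{\rm H}$ and the contraction $R=W_t^{-1/2}W_{t-1}^{1/2}$. Since $RG^{\rm H}=A_t^{\rm H}$, this gives \eqref{eq:inv} at $t$.

The coordinates of $x_\Lambda$ have variance at most one, so $\|X_\Lambda\|\le\tr X_\Lambda\le\tr W_\Lambda$. By \eqref{eq:trace} and the choice of $\Lambda$, we have $\theta_\Lambda\|X_\Lambda\|\le1$. Thus $\|A_\Lambda\|^2\le3$, and for every $x\in\DD^N$,
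\[
\|E_\Lambda Qx\|_2^2\le3\tau^2\|W_\Lambda^{1/2}x\|_2^2\le3\tau^2\tr W_\Lambda\le\kappa^2N\tau^2 .
\]
This proves \eqref{eq:nu} at $\tau$.

\emph{Step 4: General $m$.} Draw $\zeta^{(1)},\dots,\zeta^{(\Lambda)}\in(\DD^N)^{m-1}$ with all entries independent and uniform on the unit circle. Run the procedure above independently on each linear map $V(\cdot,\zeta^{(r)})$, obtaining sets $\cU_\tau^{(r)}$. Call a run successful if it satisfies the conclusions of Steps 1--3. With high probability all runs are successful.

Put $\cU_\tau=\bigcap_r\cU^{(r)}_\tau$ and $\cU=\cU_\sigma$. An index in $\cU_{2\tau}\setminus\cU_\tau$ lies in $\cU^{(r)}_{2\tau}\setminus\cU^{(r)}_\tau$ for some $r$. Give it threshold $\tau$ and reference $(z_1,\zeta^{(r)})$, where $z_1$ is its reference in that run. Group indices by run, threshold and reference. This gives at most $\Lambda^4$ cells, and (a) and (b) are inherited from the runs.

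For (c), let $p=2^{-m-1}$ and define the nonrandom set
\[
\cU^*_\tau=\big\{i:\ \PP(\text{run 1 is successful and } i\in\cU^{(1)}_\tau)\ge1-p/2\big\}.
\]
For $i\notin\cU^*_\tau$, the probability that all runs are successful and $i\in\cU_\tau$ is at most $(1-p/2)^\Lambda$. So with high probability $\cU_\tau\subseteq\cU^*_\tau$ for all $\tau$.

Fix $x\in\DD^N$ and put $e_i=\E|V_i(x,\zeta^{(1)})|^2$. A linear form in independent uniform phases has fourth moment at most twice its squared second moment. Applying this to one block at a time, with Minkowski's inequality, gives $\E|V_i(x,\zeta^{(1)})|^4\le2^{m-1}e_i^2$. By the Paley--Zygmund inequality, $|V_i(x,\zeta^{(1)})|^2\ge e_i/2$ with probability at least $p$. For $i\in\cU^*_\tau$, this event and the event in the definition of $\cU_\tau^*$ occur together with probability at least $p/2$. Squaring \eqref{eq:nu} for run 1 and taking the expectation on its success event gives
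\[
\frac p4\sum_{i\in\cU^*_\tau}e_i\le\kappa^2N\tau^2 .
\]
Finally, $e_i$ is the sum of the squared moduli of the $N^{m-1}$ coefficients of $V_i(x,\cdot)$. By Cauchy--Schwarz, $|V_i(x,\zeta)|^2\le N^{m-1}e_i$ for all $\zeta\in(\DD^N)^{m-1}$. Since $\cU_\tau^*$ is nonrandom and $x$ was arbitrary, $\sup\|V_{\cU^*_\tau}\|_2^2\le4p^{-1}\kappa^2N^m\tau^2$. A cell with threshold $\tau$ lies in $\cU_{2\tau}$, so (c) follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Put $\sigma=\epsilon N^{-D/2}$. We obtain error $\tO(\epsilon)$ with $\tO(N^{D-1}+\gamma^2/\sigma^2)$ pilots. Replacing $\epsilon$ by $\epsilon$ divided by a suitable power of $\log(N/\epsilon)$ then proves the theorem.

The map $V$ in \eqref{eq:cut} satisfies $\sup\|V\|_1=\|f\|_\infty\le1$. It can be observed as in Lemma~\ref{lem:search}, with $y=s_2$. It suffices to estimate $V$ in $\ell_1$ norm, uniformly in $(x,x')$.

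\emph{Step 1: References for the first surface.} Apply Lemma~\ref{lem:search} to $V$, with $m=D-1$, first block $s_1$, and level $\sigma$. Estimate $V_i$ by zero on the residual set. By (c), the error there is
\[
\sup\|V_{\cU}\|_1\le\sqrt N\cdot\tO(N^{(D-1)/2}\sigma)=\tO(\epsilon).
\]
Fix a cell $\cK$, and write its reference as $(z,z'')$, where $z$ configures the first surface. For $i\in\cK$ define
\[
r_i(x)=\frac{b_i(x)}{b_i(z)}=\frac{V_i(x,z'')}{V_i(z,z'')},\qquad R_i(x')=V_i(z,x').
\]
The denominators are nonzero by (a). Then $V_i(x,x')=r_i(x)R_i(x')$, and (a) and (b) give
\begin{equation}\label{eq:ratio}
\sup_x\|r_{\cK}(x)\|_2=\tO(\sqrt N).
\end{equation}
The ratio $r_i$ does not depend on $z''$. We may therefore change the reference of the later surfaces and retain \eqref{eq:ratio}.

\emph{Step 2: References for the later surfaces.} For each cell $\cK$, apply Lemma~\ref{lem:search} to $V(z,\cdot)$, with $m=D-2\ge1$ and level $\sqrt N\sigma$. Intersect the resulting partition with $\cK$. On its residual part $\cU'$, estimate $V_i$ by zero. By Cauchy--Schwarz, \eqref{eq:ratio} and (c),
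\[
\sup\|V_{\cU'}\|_1\le\tO(\sqrt N)\cdot\tO\big(N^{(D-2)/2}\sqrt N\sigma\big)=\tO(\epsilon).
\]
Every other part $\cK'$ has a reference $z'$ and a threshold $\tau\ge\sqrt N\sigma$. Writing $p_i=V_i(z,z')$, we have
\begin{equation}\label{eq:sub}
|p_i|\ge\tau\quad(i\in\cK'),\qquad \sup\|R_{\cK'}\|_2=\tO(N^{(D-2)/2}\tau).
\end{equation}

\emph{Step 3: Reconstruction.} Fix $\cK'$, and restrict all vectors below to it. Put $L_i(x)=V_i(x,z')$, so that $r_i=L_i/p_i$. Apply Lemma~\ref{lem:ls}, with noise level $\sigma/(2\sqrt\Lambda)$ and $t=\Lambda$, to the three forms
\[
s_2\mapsto f(z,s_2,z'),\qquad (s_1,s_2)\mapsto f(s_1,s_2,z'),\qquad (s_2,s')\mapsto f(z,s_2,s').
\]
This costs $\tO(N^{D-1}+\gamma^2/\sigma^2)$ pilots. With high probability the resulting estimates satisfy
\[
\max_i|\wh p_i-p_i|\le\sigma/2,\qquad \sup\|\wh L-L\|_2=\tO(N\sigma),\qquad \sup\|\wh R-R\|_2=\tO(N^{(D-1)/2}\sigma).
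\]
The first bound is a Gaussian tail bound. The other two follow from \eqref{eq:inj}, with a unit vector in the place of $s_2$.

Set $\wh r_i=\wh L_i/\wh p_i$ and $\wh V_i=\wh r_i\wh R_i$. We have $|\wh p_i|\ge\tau/2$ and
\[
\wh r_i-r_i=\frac{(\wh L_i-L_i)-r_i\,(\wh p_i-p_i)}{\wh p_i}.
\]
So \eqref{eq:ratio} gives $\sup\|\wh r-r\|_2=\tO(N\sigma/\tau)$. Since $\tau\ge\sqrt N\sigma$, also $\sup\|\wh r\|_2=\tO(\sqrt N)$. By \eqref{eq:sub}, uniformly in $(x,x')$,
\begin{align*}
\|\wh V-V\|_1&\le\|\wh r-r\|_2\|R\|_2+\|\wh r\|_2\|\wh R-R\|_2\\
&=\tO\Big(\frac{N\sigma}{\tau}\,N^{(D-2)/2}\tau\Big)+\tO\big(\sqrt N\,N^{(D-1)/2}\sigma\big)=\tO(\epsilon).
\end{align*}
There are $\tO(1)$ parts in all. Summing their errors and pilot counts proves the claim for $\wh f(s)=\sum_is_2(i)\wh V_i(s_1,s')$. The scheme uses only Fourier transforms, comparisons and entrywise arithmetic on arrays of size at most $N^{D-1}$, which gives the stated arithmetic cost.
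\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Apply the closed-loop bound in \eqref{eq:conv} to the channels \eqref{eq:hard}, with $\delta=1/4$ and $\mu=9\epsilon^2N^{-D}$. A successful scheme has $T\mu/\gamma^2=\Omega(1)$, which is the bound for $D\ge3$.

For the last assertion, note that $\|f_\omega\|_\infty=3\epsilon$. Under $\PP_0$ the output $\wh s$ is independent of $\omega$, so Markov's inequality gives $\PP_0(|f_\omega(\wh s)|\ge2\epsilon)\le\frac94N^{-D}$. Pinsker's inequality and \eqref{eq:kl} again force $T\mu/\gamma^2=\Omega(1)$.

For $D\in\{1,2\}$ we use Assouad's method. Let $\omega$ be a vector ($D=1$) or matrix ($D=2$) of $N^D$ independent uniform signs, and let $\theta=100\,\epsilon N^{-(D+1)/2}$. Put $f_\omega=\theta\,\omega^\top s_1$ or $f_\omega=\theta\, s_2^\top\omega s_1$, respectively. For $D=1$, take $h=\mathbf 1/\sqrt N$ and $g=\theta\sqrt N\omega$. For $D=2$, take $g=h=\mathbf 1/\sqrt N$ and $B_1=N\theta\omega$. A random sign matrix has norm $O(\sqrt N)$ with probability at least $0.99$, by the net argument of Lemma~\ref{lem:ls} and Hoeffding's inequality. So for small $\epsilon_0$, we have $f_\omega\in\mathbb F_{N,D}$ with probability at least $0.99$.

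If $\omega$ and $\omega'$ differ in a fraction $\varphi$ of their entries, then
\begin{equation}\label{eq:sep}
\|f_\omega-f_{\omega'}\|_\infty\ge\varphi\,\theta N^{(D+1)/2}=100\varphi\epsilon .
\end{equation}
For $D=1$ this is immediate. For $D=2$, let $n_j\le N$ be the number of differences in row $j$. Average over a random sign vector $s_1$ and optimize $s_2$. Khintchine's inequality bounds the supremum below by $\sqrt2\,\theta\sum_j\sqrt{n_j}\ge\theta N^{-1/2}\sum_jn_j$, which is \eqref{eq:sep}.

Given a successful scheme, let $\wh\omega$ minimize $\|\wh f-f_{\wh\omega}\|_\infty$. If $\|\wh f-f_\omega\|_\infty\le\epsilon$, then \eqref{eq:sep} shows that at most a fraction $0.02$ of the signs are wrong. The expected fraction of wrong signs is thus at most $0.02+1/3+0.01<0.37$.

On the other hand, flipping one sign changes $f_\omega$ by at most $2\theta$ at every configuration. The two transcript laws therefore have divergence at most $4T\theta^2/\gamma^2$, even with feedback. By Pinsker's inequality, each sign is wrong with probability at least $\frac12(1-\sqrt{2T}\,\theta/\gamma)$. Comparing the two bounds gives $T=\Omega(\gamma^2/\theta^2)$.
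\end{proof}

\section{Proof of Theorem~\ref{thm:stair}}\label{app:stair}

\begin{proof}
\emph{Upper bound.} Fix $s\in\DD^N$. For $|z|<1$, put $b=(I-zBS)^{-1}g$ and $\phi(z)=a+zh^\top Sb$. Then
\[
\begin{bmatrix}\phi(z)\\ b\end{bmatrix}=\begin{bmatrix}a&h^\top\\ g&B\end{bmatrix}\begin{bmatrix}1\\ zSb\end{bmatrix}.
\]
The matrix is a submatrix of $\Sigma$, so $|\phi(z)|^2+\|b\|_2^2\le1+\|b\|_2^2$. Thus $\phi(z)=\sum_j\phi_jz^j$ is bounded by one on the disc. Moreover $f(s)=\phi(\rho)$, and $\phi_j$ is a homogeneous polynomial of degree $j$ in $s$. Following \cite{babenko}, define
\[
F(s)=\sum_{j<k}\big(1-\rho^{2(k-j)}\big)\rho^j\phi_j .
\]
With the Poisson kernel $P_\rho(\vartheta)=\sum_{j\in\mathbb Z}\rho^{|j|}e^{\mathrm ij\vartheta}\ge0$,
\[
f(s)-F(s)=\rho^k\sum_{j\ge0}\rho^{|j-k|}\phi_j=\frac{\rho^k}{2\pi}\int_0^{2\pi}\phi(e^{\mathrm i\vartheta})e^{-\mathrm ik\vartheta}P_\rho(\vartheta)\,d\vartheta .
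\]
Hence $\|f-F\|_\infty\le\rho^k$.

Choose the training configurations independently and uniformly on the torus. In multi-index notation, put
\[
\wh f(s)=\frac1T\sum_{t=1}^Ty(t)\,\Psi(s,s(t)),\qquad \Psi(s,s')=\sum_{|\alpha|<k}\big(1-\rho^{2(k-|\alpha|)}\big)s^\alpha\,\overline{(s')^{\alpha}} .
\]
The monomials are orthonormal on the torus, so $\E\wh f=F$. The sum defining $\Psi$ has $M\le(N+1)^{k-1}$ terms. Therefore $|\Psi|\le M$ and $\E|\Psi(s,s(t))|^2\le M$. Since $|f|\le1$, we get $\E|y(t)\Psi(s,s(t))|^j\le j!\,(1+\gamma)^jM^{j-1}$ for $j\ge2$. Bernstein's inequality, applied to the real and imaginary parts, gives for each $s$ and $u>0$
\[
\PP\Big(|\wh f(s)-F(s)|>C(1+\gamma)\big(\sqrt{Mu/T}+Mu/T\big)\Big)\le4e^{-u}.
\]

Any polynomial $H$ of total degree at most $k$ is bounded by $(1+1/k)^k\|H\|_\infty\le e\|H\|_\infty$ on the polydisc of radius $1+1/k$. By Cauchy's estimate, it is $ek\|H\|_\infty$-Lipschitz on $\DD^N$ in the maximum norm. Its supremum is attained on the torus, and so is at most twice its maximum on a fixed grid of $(Ck)^N$ points. A union bound over this grid, with $H=\wh f-F$, yields
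\[
\E\|\wh f-f\|_\infty\le\rho^k+C_k(1+\gamma)\big(\sqrt{N^k/T}+N^k/T\big)=\rho^k+o(1).
\]

\emph{Lower bounds.} Let $n=\lfloor N/(2k)\rfloor$ and choose $k$ disjoint groups of $2n$ elements. Given $\omega\in(\{\pm1\}^n)^k$, define the following vectors supported on group $d$:
\[
p_d=(\mathbf 1,\mathbf 1)/\sqrt{2n},\qquad q_d=(\omega_d,-\omega_d)/\sqrt{2n}.
\]
Let $q_0$ and $p_{k+1}$ be the coordinate vectors of the transmit and receive ports. These $2k+2$ real vectors are orthonormal, so
\[
\Sigma_\omega=\sum_{d=0}^k\big(p_{d+1}q_d^\top+q_dp_{d+1}^\top\big)
\]
is symmetric and has norm one. Let $f_\omega$ be its channel \eqref{eq:multiport}.

The solution of $b=g+\rho BSb$ has the form $b=\sum_{d=1}^k(c_dp_d+c'_dq_d)$, with $c_1=1$ and $c'_k=0$. Put $t_d=\rho\, q_d^\top Sp_d$ and $r_d=\rho\, p_d^\top Sp_d=\rho\, q_d^\top Sq_d$. With $c_{k+1}=f_\omega(s)$ and $c_0'=\rho\, p_1^\top Sb$, the equations read
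\[
\begin{bmatrix}c'_{d-1}\\ c_{d+1}\end{bmatrix}=\begin{bmatrix}r_d&t_d\\ t_d&r_d\end{bmatrix}\begin{bmatrix}c_d\\ c'_d\end{bmatrix},\qquad d\in[k].
\]
Each $2\times2$ matrix is a compression of $\rho S$, hence a contraction. So $|c_{d+1}|^2-|c'_d|^2$ is nonincreasing in $d$. It is nonnegative at $d=k$, which gives $|c'_d|\le|c_{d+1}|$ for all $d$. It follows that $|c_{d+1}|\le|t_d||c_d|+\rho|c_{d+1}|$, and therefore
\[
|f_\omega(s)|\le(1-\rho)^{-k}\prod_{d=1}^k|t_d| .
\]
For fixed $s$, the $t_d$ are independent. Each is a sum of $n$ independent signs with coefficients of modulus at most $1/n$, so $\E|t_d|^2\le1/n$. The second condition in \eqref{eq:hyp} thus holds with $\mu=(1-\rho)^{-2k}n^{-k}$.

Let $s_{\omega'}$ equal $(\omega'_d,-\omega'_d)$ on group $d$ and one on unused elements. At this configuration $r_d=0$ and $t_d=\rho\,\omega_d^\top\omega'_d/n$, so $f_\omega(s_{\omega'})=\prod_dt_d$. This is the first condition in \eqref{eq:hyp}, with $\beta=\rho^k$.

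Since $T=o(N^{k+1})$, we have $T\mu=o(n)$. For every fixed $\delta$, the open-loop bound in \eqref{eq:conv} tends to zero uniformly over schemes. Hence $\liminf\mathcal R_{\rm ol}(T)\ge(1-2\delta)\rho^k$, and we let $\delta\downarrow0$. For closed-loop schemes, use $k+1$ groups instead. Then $T\mu\to0$, and the closed-loop bound in \eqref{eq:conv} gives $\liminf\mathcal R_{\rm cl}(T)\ge\rho^{k+1}$ in the same way. All the networks used are reciprocal.
\end{proof}

\end{document}
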